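# Optimal Online Algorithms for the Maximum Leaf Spanning Tree Problem on Acyclic Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schwartges, Spoerhase, and Wolff gave a linear-time 2-approximation algorithm for Maximum Leaf Spanning Tree (MLST) on acyclic digraphs. We ask what can be achieved if the $n$ nodes arrive in topological order and each must choose its parent at once and for good. Deterministic algorithms then have ratio $\Omega(n)$. We show that the optimal randomized ratio against an oblivious adversary is exactly 2. Our algorithm reads at most four incoming edges per node.

We also determine the optimal ratio for every fixed number of random bits. It is 4 for one bit and 24/7 for two bits, and it tends to $e$, not to 2. The ratio drops at $\log\log n$ bits. With $\log\log n-1$ bits it is at least $e-o(1)$, whereas $\log\log n+O_\varepsilon(1)$ bits yield $2+\varepsilon$ if $n$ is known in advance.

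## 1 Introduction

Many networks grow one node at a time. In a multicast network, for example, a newcomer can link to some of the nodes already present, and it picks one of them as its supplier. Directing the possible links from old to new nodes gives an acyclic digraph. The chosen links form a spanning tree rooted at the first node. A node that supplies others needs routing equipment, so we would like this tree to have many leaves. This is the problem MAXIMUM LEAF SPANNING TREE (MLST) on acyclic digraphs.

The known algorithms for this problem work on the finished digraph. In a growing network, however, a parent must be chosen before the later nodes are known. We therefore study *online MLST*. The nodes of a simple acyclic digraph $G$ arrive in topological order, starting with the root $r$. Every other node reveals its nonempty set of in-neighbors on arrival, and the algorithm irrevocably selects one of them as its parent.

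An algorithm with output $T$ is *$c$-competitive*, or has *ratio* $c$, if there is a constant $\beta$ such that $\mathrm{OPT}\le c\cdot \mathbb E|L(T)|+\beta$ for all inputs. Here $L(T)$ is the set of leaves of $T$, and OPT is the maximum number of leaves of a spanning tree of $G$. The adversary is *oblivious*: it knows the algorithm but not its random choices. An algorithm *uses $b$ random bits* if it flips at most $b$ fair coins during its entire run. Such an algorithm is a uniform choice among $2^b$ deterministic ones.

**Previous results and related work.** Schwartges, Spoerhase, and Wolff [13] showed that offline MLST on acyclic digraphs is MaxSNP-hard, and they gave linear-time algorithms with ratios 4 and 2. The second algorithm expands any node that has at least two unmarked out-neighbors. It may process the nodes in topological order, but it is not online, since the out-neighbors of a node lie in the future. Fernandes and Lintzmayer improved the offline ratio to 3/2 [5] and 7/5 [6], and Neuwohner [8] to 4/3. Daligault and Thomassé [4] obtained ratio 92 for general digraphs. For undirected graphs, Zhang and Zhang [14] recently obtained a ratio slightly below 3/2.

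We are not aware of earlier work on online MLST. The closest problems minimize the number of internal nodes. These are online set cover [1] and online connected dominating set [2], and neither admits a constant ratio. Their guarantees do not carry over to the number of leaves.

Online algorithms with few random bits go back to Reingold et al. [12], and Halldórsson et al. [7] studied algorithms that maintain several solutions in parallel. For online bipartite matching, $(1\pm o(1))\log\log n$ random bits are necessary and sufficient to beat the deterministic ratio, by results of Pena and Borodin [9] and Buchbinder et al. [3]. An exact trade-off between random bits and ratio was recently found for search on a line [15].

**Our contribution.** We determine the optimal ratio of online MLST in the following cases.

| Random bits | Ratio | Theorems |
|---|---|---|
| $0$ | $\Theta(n)$ | 5 |
| any fixed $b\ge1$ | exactly $1/\rho_{2^b}$ | 1, 5 |
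| at most $\log\log n-1$ | at least $e-o(1)$ | 5 |
| $\log\log n+2\log(1/\varepsilon)+O(1)$, with $n$ known | between $2$ and $2+\varepsilon$ | 3, 4 |
| unrestricted | exactly $2$ | 2, 3 |

Here $\log$ is the binary logarithm, $H_k=1+1/2+\dots+1/k$, and
$$\rho_N=\max_{t\in\{1,\dots,N\}}\ \frac tN\,(H_N-H_t).$$
We have $\rho_1=0$, $\rho_2=1/4$, and $\rho_4=7/24$. Since $H_N-H_t<\ln(N/t)$ for $t<N$, we always have $\rho_N<1/e$. Choosing $t=\lceil N/e\rceil$ shows that $\rho_N$ tends to $1/e$.

Our main result is the upper bound 2. It shows that the guarantee of Schwartges et al. can be met in expectation without any knowledge of the future. It also reduces their running time from linear in the number of edges to linear in the number of nodes. We do not improve the offline ratio 4/3, and our lower bound shows that no online algorithm can reach it. All our upper bounds hold with $\beta=0$. All our lower bounds hold even if the algorithm knows $n$ and has unlimited running time.

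Throughout, $G=(V,E)$ has $n$ nodes and $m$ edges. We fix an optimum spanning tree $T^*$ with leaf set $L^*$ and set of internal nodes $I^*$. Thus $|L^*|=\mathrm{OPT}$ and $|I^*|=n-\mathrm{OPT}$. A *step* is the arrival of one of the $n-1$ non-root nodes. During a run, any node without a child counts as a leaf, even if it has not arrived yet. We write $a^+=\max\{a,0\}$.

## 2 Balancing Algorithm

We start with a deterministic algorithm that builds $N$ trees $T_1,\dots,T_N$ simultaneously. For $N=2^b$, it becomes an algorithm with $b$ random bits if we draw an index $j$ at the start and follow $T_j$.

When a node $v$ arrives, call a tree *needy* if all in-neighbors of $v$ are leaves in it. In each tree that is not needy, we attach $v$ to an internal node. We distribute the needy trees among the in-neighbors of $v$ as evenly as possible. In each needy tree, we attach $v$ to the in-neighbor to which that tree was assigned.

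For the analysis, fix $t\in\{1,\dots,N\}$. Let $\ell_x$ be the number of trees in which $x$ is currently a leaf. Whenever $\ell_x$ drops from $i$ to $i-1$, the node $x$ makes a payment. If $i\le t$, it pays nothing. If $i>t$, it pays $1$ if $x\in I^*$ and $1-t/i$ if $x\in L^*$. In all cases, the payment is nonnegative and at least $1-t/i$.

**Lemma 1.** *In a step with $s$ needy trees, the nodes pay at least $s-t$ in total.*

*Proof.* Let $v$ be the arriving node, and let $y\in I^*$ be its parent in $T^*$. For each in-neighbor $x$ of $v$, let $k_x$ be the number of needy trees assigned to $x$. We have $k_x\le k_y+1$, and $\ell_x\ge s$ before the step.

If $\ell_y-k_y\le t$, then $y$ alone pays $(\ell_y-t)^+\ge s-t$. Otherwise $y$ pays $k_y$, which suffices if $k_y=s$. If $k_y<s$, there are $s-k_y$ drops at nodes $x\neq y$. Each starts at a value $i\ge s-k_x+1\ge s-k_y$. The total payment is therefore at least
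$$k_y+(s-k_y)\Bigl(1-\frac{t}{s-k_y}\Bigr)=s-t. \qquad\square$$

**Theorem 1.** *The $N$ trees of the balancing algorithm have at least $\rho_N\mathrm{OPT}$ leaves on average. Hence, for every $b\ge1$, online MLST has a $(1/\rho_{2^b})$-competitive algorithm that uses $b$ random bits and runs in $O(2^bm)$ time.*

*Proof.* A step with $s$ needy trees creates exactly $s$ internal nodes. Over the whole run, a node of $I^*$ pays at most $N-t$, and a node of $L^*$ pays at most $N-t-t(H_N-H_t)$. Summing Lemma 1 over all steps gives
$$Nn-\sum_{j=1}^N|L(T_j)|\le tn+(N-t)n-t(H_N-H_t)\,\mathrm{OPT}.$$
We rearrange, divide by $N$, and choose the best $t$. $\square$

In particular, a single coin flip yields ratio 4.

## 3 Marking Algorithm

The balancing algorithm cannot beat $e$, because the adversary can offer in-neighbors that are leaves in exactly the same trees (see Section 5). With fresh randomness in every step, it is harder to predict that several nodes are leaves at the same time. We now use this to obtain ratio 2.

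### 3.1 Description of the Algorithm

All nodes are initially unmarked. A mark records that a node has already been a candidate in a random choice. Algorithm 1 prefers unmarked nodes, both when it selects the candidates and when it chooses among them. For two unmarked candidates, it acts like Pitt's rule for vertex cover [10], which takes a random endpoint of an uncovered edge.

**Algorithm 1.** MarkAndAttach($v$)

```
S ← the first min{4, indeg(v)} in-neighbors of v, in input order
if S contains an internal node then
    attach v to such a node
else
    C ← min{3, |S|} nodes of S, as many of them unmarked as possible
    give weight 5 to each unmarked node of C
    give weight 3 to each marked node of C
    attach v to a node of C chosen with probability proportional to weight
    mark all nodes of C
```

Ties are broken by a fixed rule. We call a step *open* if it executes the else-branch, and we call the nodes of $C$ its *candidates*. The number of internal nodes equals the number of open steps. Note that $S$ depends only on the input and not on the random choices.

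### 3.2 Performance Guarantee

Consider a step, and condition on all earlier steps. Let $q_x$ be the probability that $x$ turns from a leaf into an internal node in this step. Then $\sum_xq_x$ is 1 if the step is open and 0 otherwise. An unmarked candidate has $q_x\ge5/15=1/3$.

The main tool is a number $z_x$ that measures how lucky $x$ has been to remain a leaf. Initially $z_x=1$. When $x$ becomes internal, we set $z_x=0$. When $x$ is a candidate but is not chosen, we divide $z_x$ by $1-q_x$. Thus an unmarked leaf has $z_x=1$, and a marked leaf has $z_x\ge3/2$. For a set $R$ of nodes, let
$$Z_R=\min\Bigl\{4,\ \prod_{x\in R}z_x\Bigr\}.$$

The next lemma implies that a set fixed in advance is unlikely to consist of lucky leaves.

**Lemma 2.** *For every set $R$, every reachable state, and every arriving node, the step does not increase $Z_R$ in expectation.*

*Proof.* Let $p=\sum_{x\in R}q_x$. With probability $p$, a node of $R$ becomes internal, and the product $\prod_{x\in R}z_x$ becomes 0. Otherwise the product is divided by $\prod_{x\in R}(1-q_x)\ge1-p$. So the product does not increase in expectation. The function $\min\{4,\cdot\}$ is concave and nondecreasing, and the claim follows from Jensen's inequality. $\square$

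We will charge four units to every open step. The value $Z_S$ covers part of this charge, and the candidates cover the rest. For each node $x$, define
$$f_x=\begin{cases}(4-z_x)^+&\text{if $x$ is a leaf,}\\ 0&\text{otherwise.}\end{cases}$$
In each step, using the values before the step, let
$$d_x=\min\{4q_x,\ f_x\},\qquad a_x=\begin{cases}1&\text{if $x$ is an unmarked candidate,}\\0&\text{otherwise.}\end{cases}$$
A node of $I^*$ pays $d_x$, and a node of $L^*$ pays $a_x$. We always have $d_x\ge a_x$, because an unmarked candidate has $4q_x\ge4/3$ and $f_x=3$.

Since candidates get marked, the values $a_x$ of any node sum to at most 1 over the whole run. To bound the other payments, let $D_x$ and $Q_x$ be the sums of $d_x$ and $q_x$ over the steps so far. Let $Y_x=D_x+f_x$. Initially $Y_x=3$.

**Lemma 3.** *For every node $x$, every reachable state, and every arriving node, the step leaves $Y_x$ unchanged in expectation. Moreover, $0\le Y_x\le9$ at all times.*

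*Proof.* If $q_x=0$, then $Y_x$ does not change. Otherwise $x$ is a leaf. If $q_x<1$, the expected new value of $f_x$ is
$$(1-q_x)\Bigl(4-\frac{z_x}{1-q_x}\Bigr)^+=(4-z_x-4q_x)^+=f_x-d_x.$$
If $q_x=1$, the new value is $0=f_x-d_x$. Since $D_x$ grows by $d_x$, the first claim follows.

As long as $f_x>0$, we have $e^{Q_x}\le z_x<4$. Hence $D_x\le4Q_x<4\ln4<6$. As $f_x\le3$, this gives $Y_x<9$. In the step in which $f_x$ becomes 0, the value $Y_x$ does not increase, because $d_x\le f_x$. After that step, $Y_x$ stays constant. $\square$

The following lemma shows that the charge is covered. It is also the reason for the weights 5 and 3.

**Lemma 4.** *In every step, with $Z_S$ evaluated before the step,*
$$4\sum_{x\in V}q_x\le Z_S+\sum_{x\in I^*}d_x+\sum_{x\in L^*}a_x. \tag{1}$$

*Proof.* If the step is not open, the left-hand side is 0. So suppose that it is open. Then the left-hand side is 4, and all nodes of $S$ are leaves. We may assume that $Z_S<4$, so that $Z_S=\prod_{x\in S}z_x\ge1$. We distinguish two cases.

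First, let $|S|=4$, and let $k$ be the number of unmarked candidates. Since $d_x\ge a_x$, the right-hand side of (1) is at least $Z_S+k$. For $k=3$, this is at least 4. For $k\le2$, the set $S$ contains $4-k$ marked nodes, and $Z_S\ge(3/2)^{4-k}\ge4-k$.

Second, let $|S|\le3$. Then all in-neighbors of the arriving node are candidates. In particular, its parent $y\in I^*$ in $T^*$ is a candidate. The right-hand side of (1) is at least
$$Z_S+d_y+\sum_{x\ne y}a_x.$$
If $d_y=f_y$, this is at least $z_y+(4-z_y)=4$. So assume that $d_y=4q_y$. If $|S|=1$, then $d_y=4$. For the remaining possibilities, the table gives lower bounds on the three terms. It uses that each marked node contributes a factor of at least $3/2$ to $Z_S$.

| Unmarked nodes in $S$ | Marked nodes in $S$ | $y$ unmarked | $y$ marked |
|---|---|---|---|
| 2 | 0 | $1+2+1$ | – |
| 1 | 1 | $3/2+5/2+0$ | $3/2+3/2+1$ |
| 0 | 2 | – | $9/4+2+0$ |
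| 3 | 0 | $1+4/3+2$ | – |
| 2 | 1 | $3/2+20/13+1$ | $3/2+12/13+2$ |
| 1 | 2 | $9/4+20/11+0$ | $9/4+12/11+1$ |
| 0 | 3 | – | $27/8+4/3+0$ |

Every sum is at least 4. $\square$

Lemmas 2 to 4 now yield our main result.

**Theorem 2.** *The marking algorithm is 2-competitive for online MLST. In each step, it reads at most four edges and takes constant time, where a draw from at most 15 equally likely outcomes counts as one operation.*

*Proof.* We sum (1) over all steps and take expectations. The left-hand side becomes $4(n-\mathbb E|L(T)|)$.

The set $S$ of each step is fixed by the input, and $Z_S=1$ initially. Hence Lemma 2 gives $\mathbb E Z_S\le1$ in each step. By Lemma 3, each node of $I^*$ pays $\mathbb ED_x\le\mathbb EY_x=3$ in expectation. Each node of $L^*$ pays at most 1. Therefore
$$4\bigl(n-\mathbb E|L(T)|\bigr)\le(n-1)+3(n-\mathrm{OPT})+\mathrm{OPT},$$
that is, $\mathbb E|L(T)|\ge\mathrm{OPT}/2+1/4$. The time bound is immediate from Algorithm 1. $\square$

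### 3.3 Tight Example

The following example is tight not only for our algorithm but for every online algorithm.

**Theorem 3.** *No randomized algorithm for online MLST has ratio less than 2, even if all indegrees and outdegrees are at most 2.*

*Proof.* We construct a random input on $2k+3$ nodes. After $r$, two nodes $s_0$ and $s_0'$ arrive, each with the single in-neighbor $r$. Then there are $k$ rounds. In round $i$, first a node $s_i$ arrives with in-neighbors $s_{i-1}$ and $s'_{i-1}$. Then a node $s_i'$ arrives with a single in-neighbor $c_i$, drawn uniformly and independently from $\{s_{i-1},s_{i-1}'\}$.

Attaching both $s_i$ and $s_i'$ to $c_i$ shows that $\mathrm{OPT}\ge k+2$. An online algorithm chooses the parent of $s_i$ before it learns $c_i$. If it chooses $c_i$, which happens with probability $1/2$, then exactly one of $s_{i-1}$ and $s_{i-1}'$ remains a leaf. Otherwise neither does. So the expected number of leaves is $k/2+2$. For some fixed choice of $c_1,\dots,c_k$, it is at most this value. Letting $k$ grow proves the claim. $\square$

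## 4 Saving Random Bits

We now approach ratio 2 with about $\log\log n$ random bits. We run $O(\varepsilon^{-2}\log n)$ copies of the marking algorithm and steer them deterministically, so that averages over the copies can replace expectations. For this we use pessimistic estimators [11], much as Alon et al. [1] use a potential function for online set cover.

The simulation causes a small error per node. We cannot afford this error for all nodes, since OPT may be much smaller than $n$. We therefore set aside the nodes for which there is no choice. Call a node *forced* if it is the only in-neighbor of some node, and let $W$ be the set of nodes that are not forced. Forced nodes are internal in every spanning tree. The next lemma is implicit in the analysis of the 4-approximation algorithm of Schwartges et al. [13].

**Lemma 5.** $|W|\le4\,\mathrm{OPT}$.

*Proof.* Let $V_{\ge2}$ be the set of nodes of indegree at least 2. Daligault and Thomassé [4] showed that every rooted acyclic digraph has a spanning tree with at least $|V_{\ge2}|/3$ leaves (see also [13, Lemma 1]). Every node of $W\cap I^*$ has a child in $T^*$, and this child lies in $V_{\ge2}$. Hence $|W|\le\mathrm{OPT}+|V_{\ge2}|\le4\,\mathrm{OPT}$. $\square$

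Assume that $n$ is known, and name the nodes by their arrival times. Let $X_x=1$ if $x$ is internal and $X_x=0$ otherwise. A bar denotes the average over the copies.

**Lemma 6.** *Let $1/\delta$ be a positive integer, and let $N\ge\delta^{-2}\ln(3n^4)$. The random choices of $N$ copies of the marking algorithm can be replaced by deterministic online choices such that, at all times,*
$$\bar Z_R\le1+9\delta,\qquad \bar D_x\le3(1+9\delta),\qquad \bar X_x\le\bar Q_x+2\delta$$
*for all nodes $x$ and all sets $R$ with $1\le|R|\le4$. This takes time polynomial in $n$ and $N$.*

*Proof.* For a single copy, consider the following *estimators*, one for each set $R$ and two for each node $x$:
$$\frac{1+\delta Z_R}{1+\delta},\qquad\frac{1+\delta Y_x/3}{1+\delta},\qquad\frac{(1+\delta)^{X_x}}{\prod_{\text{steps so far}}(1+\delta q_x)}.$$
There are at most $n^4+2n\le3n^4$ of them. Each is positive and starts at 1. From any reachable state, a random step increases none of them in expectation. For the first two kinds, this follows from Lemmas 2 and 3. For the third kind, the step multiplies the numerator by $1+\delta q_x$ in expectation.

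Let $A^{(j)}$ be the value of estimator $A$ in copy $j$, and let
$$\Psi=\sum_A\prod_{j=1}^NA^{(j)}.$$
When a node arrives, we process the copies one by one. With the other copies fixed, $\Psi$ is a nonnegative linear combination of the estimators of the current copy. Hence one of the at most three outcomes of its step does not increase $\Psi$. We take such an outcome. All numbers involved are rationals of polynomial length, so this takes polynomial time.

It follows that $\Psi\le3n^4$ at all times. Every estimator $A$ thus satisfies
$$\frac1N\sum_{j=1}^N\ln A^{(j)}\le\frac{\ln(3n^4)}N\le\delta^2. \tag{2}$$
Recall that $\xi-\xi^2/2\le\ln(1+\xi)\le\xi$ for $\xi\ge0$. For $0\le\mu\le4$, this gives
$$\ln\frac{1+\delta\mu}{1+\delta}\ge\delta(\mu-1)-8\delta^2.$$
Both $Z_R$ and, by Lemma 3, $Y_x/3$ lie in $[0,4]$. So (2) bounds their averages by $1+9\delta$. Since $D_x\le Y_x$, the first two claims follow. The logarithm of an estimator of the third kind is at least $\delta(X_x-Q_x)-\delta^2$. With (2), this gives the third claim. $\square$

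**Theorem 4.** *Let $0<\varepsilon\le1$. If $n$ is known in advance, online MLST has a $(2+\varepsilon)$-competitive algorithm that uses $\log\log n+2\log(1/\varepsilon)+O(1)$ random bits. It runs in time polynomial in $n$ and $1/\varepsilon$.*

*Proof.* Let $\delta=1/\lceil264/\varepsilon\rceil$, and let $N$ be the smallest power of 2 allowed in Lemma 6. We follow one of the $N$ copies, chosen uniformly. This takes $\log N$ random bits, as claimed.

Let $w=|W|$. Every forced node $x$ lies in $I^*$ and satisfies $d_x\le4q_x$. Removing the forced nodes from both sides of (1) therefore gives, in every copy and every step,
$$4\sum_{x\in W}q_x\le Z_S+\sum_{x\in W\cap I^*}d_x+\sum_{x\in L^*}a_x. \tag{3}$$

For each forced node, omit one step in which it is the only in-neighbor. In these $n-w$ steps, $q_x=0$ for all $x\in W$. We sum (3) over the remaining $w-1$ steps and average over the copies. Since $|W\cap I^*|=w-\mathrm{OPT}$, Lemma 6 yields
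$$4\sum_{x\in W}\bar Q_x\le(1+9\delta)w+3(1+9\delta)(w-\mathrm{OPT})+\mathrm{OPT}\le4w-2\,\mathrm{OPT}+36\delta w.$$
By Lemmas 6 and 5, the average number of leaves is
$$w-\sum_{x\in W}\bar X_x\ge\frac{\mathrm{OPT}}2-11\delta w\ge\Bigl(\frac12-\frac\varepsilon6\Bigr)\mathrm{OPT}\ge\frac{\mathrm{OPT}}{2+\varepsilon}. \qquad\square$$

## 5 Lower Bound for Few Random Bits

We finally show that the ratio in Theorem 1 is optimal. The same argument shows that, for fixed $\varepsilon<e-2$, the number of bits in Theorem 4 is optimal up to an additive constant. As in the lower bound of Pena and Borodin [9] for matching, the adversary plays against several deterministic algorithms at once.

**Lemma 7.** *Let $M$ be an integer with $1\le M<n$. For any $N$ deterministic online algorithms, there is an input on $n$ nodes with $\mathrm{OPT}\ge n-1-2^Nn/M$ on which they obtain at most $\rho_Nn+2M$ leaves on average.*

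*Proof.* The input consists of the root, layers $U_0,\dots,U_p$ of $M$ nodes each, and fewer than $M$ further nodes that arrive last. These further nodes and the nodes of $U_0$ have $r$ as their only in-neighbor. The *type* of a node is the set of algorithms in whose trees it is currently a leaf.

We create $U_j$ from $U_{j-1}$ as follows. At the start, all nodes of $U_{j-1}$ have type $\{1,\dots,N\}$. We go through the nonempty sets $P\subseteq\{1,\dots,N\}$ in order of decreasing size. While some node of $U_{j-1}$ has type $P$, we issue a new node whose in-neighbors are all nodes of $U_{j-1}$ of type $P$. These steps form the *batch* of $P$, and their *level* is $|P|$. We stop as soon as $M$ nodes have been issued.

A step in the batch of $P$ creates one internal node for each algorithm in $P$ and none for the others. Every type that changes becomes a proper subset of $P$. Hence the in-neighborhoods within a batch form a strictly decreasing chain, and a type that has been exhausted does not reappear. If we finished all batches, all types in $U_{j-1}$ would be empty. This requires $NM$ new internal nodes and thus at least $M$ steps. So the procedure does issue $M$ nodes.

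We first bound OPT. All nodes of a batch have a common in-neighbor, namely any in-neighbor of its last node. Attaching them to it gives a spanning tree with at most $1+2^Np\le1+2^Nn/M$ internal nodes.

Next we count the internal nodes in $U_{j-1}$, summed over the $N$ trees. This number, say $K$, is the sum of the levels of the $M$ steps that create $U_j$. Let $t$ be the level of the last of these steps. Assign the value $1-t/\lambda\ge0$ to each internal node created in a step of level $\lambda$. The values of such a step sum to $\lambda-t$, so all values together sum to $K-tM$.

Before the last step, the type of every node in $U_{j-1}$ has shrunk to size at most $t$. For each such node and each $i=t+1,\dots,N$, the size has therefore dropped from $i$ to $i-1$, where we order the drops within a step arbitrarily. This drop occurred in a step of level at least $i$, so it has value at least $1-t/i$. We obtain
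$$K\ge tM+M\sum_{i=t+1}^N\Bigl(1-\frac ti\Bigr)=NM-Mt(H_N-H_t)\ge NM(1-\rho_N).$$
Thus each of $U_0,\dots,U_{p-1}$ contains at most $\rho_NM$ leaves on average. The root is internal, and fewer than $2M$ other nodes remain. $\square$

**Theorem 5.** *The optimal deterministic ratio for online MLST is $\Theta(n)$. For every fixed $b\ge1$, no algorithm with $b$ random bits has ratio less than $1/\rho_{2^b}$. Every algorithm with at most $\log\log n-1$ random bits has ratio at least $e-o(1)$.*

*Proof.* For a deterministic algorithm, Lemma 7 with $N=1$ and $M=4$ gives at most 8 leaves while $\mathrm{OPT}\ge n/2-1$. On the other hand, every algorithm has ratio at most $n$.

Now let $b\le\log\log n-1$ and $N=2^b$, so that $2^N\le\sqrt n$. We apply Lemma 7 with $M=\lceil n^{3/4}\rceil$ to the $N$ algorithms obtained by fixing the random bits. On the resulting input, $\mathrm{OPT}\ge n-O(n^{3/4})$, and the expected number of leaves is at most $\rho_Nn+O(n^{3/4})$. Letting $n$ grow proves the second claim. Since $\rho_N<1/e$, it also proves the third. $\square$

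## 6 Concluding Remarks

We have shown that the optimal randomized ratio for online MLST on acyclic digraphs is 2, and that it is $1/\rho_{2^b}>e$ for any fixed number $b\ge1$ of random bits. For known $n$, the transition takes place at $\log\log n+O(1)$ bits.

The proof of Theorem 2 uses only that $I^*$ meets every in-neighborhood. It therefore also applies to online hitting set. If $k$ nonempty subsets of an $n$-element set arrive online, and their smallest hitting set has size $\tau$, then the marking algorithm hits them all with at most $\tau/2+(n+k)/4$ elements in expectation.

Two questions remain open. How does the ratio fall from $e$ to 2 when the number of trees is $\gamma\log n$ and $\gamma$ grows? And which ratio is possible if the best of $N$ trees may be selected at the end? Our upper bounds carry over to that setting, but Lemma 7 bounds only the average.
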